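# On Recovering All Global Minimizers from Moment Matrices That Are Never Flat

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a polynomial optimization problem has infinitely many minimizers, the moment matrix returned by an interior-point solver is not flat, and it need not come from a measure. We show that, for an exact relaxation, this matrix still determines the whole set of minimizers, in any number of variables. A randomized algorithm, polynomial in the size of the matrix, returns almost feasible and almost optimal points that cover all minimizers to within $O(\log(n\kappa)/n)$. Here $n$ is the relaxation order, $\kappa$ is the corank of the dual solution, and the constant is absolute. For Schmüdgen-type relaxations the Hausdorff error is $O(\log n/n)$, however singular the set is, and isolated minimizers are located exponentially fast. Applied to true moments, the algorithm recovers supports with atomic and continuous parts at a rate that is optimal in the worst case. We also prove that the low-degree pseudo-moments returned for a Schmüdgen-type relaxation are eventually the true moments of a measure supported on the entire set of minimizers. This holds under a dimension condition that is automatic in up to three variables, and in general after one explicit reweighting.

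## 1 Introduction

**Motivation.** The moment-SOS hierarchy [3] bounds the value of a polynomial optimization problem by semidefinite programs. Minimizers have to be read off from the resulting pseudo-moments. For finitely many minimizers this is well understood: the ranks of the moment matrices stabilize, and the minimizers are joint eigenvalues of the Gelfand–Naimark–Segal (GNS) matrices [4, 5, 6]. Symmetric or underdetermined problems have curves or surfaces of minimizers, possibly next to isolated ones. Their ranks never stabilize, and their GNS matrices need not commute.

**Overview of prior work.** Karapetyan, Ma, Wodecki and Mareček [1] recover atoms and intervals on the real line from the zeros of orthogonal polynomials. They obtain a polynomial bound on the order for one interval and a finite order for several. To use their method on a relaxation, they assume that the solver's output comes from a measure supported on the set of minimizers. In [2] they pose the multivariate problem for lower-dimensional supports and describe it as open, even for true moments. They propose a heuristic and show that ambient grids need exponentially many points.

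Algebraic results cover flat or nearly flat matrices [7], commuting GNS matrices [8], and very small rank [9]. The kernel of a maximal-rank solution yields polynomial equations for the minimizers [10, 11], but it does not see inequalities. Moreover, optimal pseudo-moments can fail to be moments at every order when the set has positive dimension [11]. Christoffel functions recover regular full-dimensional supports from true moments [12].

Approximate joint eigenvalues can be tested one point at a time by a smallest-eigenvalue computation [13, 14], which leaves a search over $\mathbb R^d$. Randomized joint diagonalization [15] avoids that search for matrices close to a commuting family. In theoretical computer science, pseudo-distributions have been rounded to finite lists of planted solutions [16, 17]. We know of no earlier guarantee for recovering an entire positive-dimensional set of minimizers from the moment matrix alone.

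**Contributions.**

1. *Extraction of all minimizers.* Theorem 4.2 recovers the whole set from the solver's output, without flatness and without a representing measure.
2. *Recovery of supports.* Theorem 4.3 solves the problem of [1] in polynomial time for any number of intervals. It also solves Problem 1 of [2].
3. *A search that needs no grid.* Theorem 5.1 finds all approximate joint eigenvalues of arbitrary symmetric matrices, up to an absolute factor, in polynomial time.
4. *True moments.* Theorem 6.5 proves the working assumption of [1] in every fixed degree, under the hypotheses stated there.

## 2 Preliminaries

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\mathbb R[x]_k$ be the polynomials of degree at most $k$. We write $\|p\|$ for the Euclidean norm of the coefficient vector of $p$. If $p$ has homogeneous parts $p_\ell$, we put $[p]=\sum_\ell\binom{\ell}{2}\|p_\ell\|$. The Chebyshev polynomial of degree $i$ is $T_i$.

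Given $g_0=1$, $g_1=1-|x|^2$ and further polynomials $g_2,\dots,g_m$, let
$$\mathcal Q_n=\Big\{\sum_{j=0}^m\sigma_jg_j:\ \sigma_j\text{ a sum of squares},\ \deg(\sigma_jg_j)\le 2n\Big\},\qquad \mathcal Q=\bigcup_n\mathcal Q_n .$$
We write $\mathcal B_n$ for this cone when only $g_0$ and $g_1$ are used.

A *pseudo-moment functional of order $n$* is a linear form $L$ on $\mathbb R[x]_{2n}$ with $L(1)=1$ and $L\ge0$ on $\mathcal B_n$. Its moment matrix $M_n(L)$ represents the form $(p,q)\mapsto L(pq)$.

We use three standard facts.

- **(F1)** If $p\in\mathbb R[x]_{2\ell}$, then $C\|p\|\pm p\in\mathcal B_\ell$, where $C=C(d,\ell)$.
- **(F2)** (Markov–Lukács.) A polynomial $\pi\ge0$ on $[\alpha,\beta]$ equals $\sigma_0+(s-\alpha)(\beta-s)\sigma_1$ or $(s-\alpha)\sigma_0+(\beta-s)\sigma_1$. The $\sigma_i$ are sums of squares, and no term has degree above $\deg\pi$. In particular, if $\pi\ge 0$ on $[0,4]$ and $y\in\mathbb B$, then $\pi(|x-y|^2)\in\mathcal B_{\deg\pi}$, because $4-|x-y|^2=2g_1(x)+2g_1(y)+|x+y|^2$.
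- **(F3)** (Positivstellensatz [18].) Let $W=\{p_1\ge0,\dots,p_r\ge0,\ u=0\}$. Let $\mathcal P$ consist of the sum-of-squares combinations of products of the $p_i$, plus the multiples of $u$. If $v$ vanishes on $W$, then $-v^{2e}\in\mathcal P$ for some $e\ge1$. If $W$ is empty, then $-1\in\mathcal P$, with degrees bounded in terms of $d$, $r$ and the degrees of the data [19].

**The GNS matrices.** Let $L$ have order $n\ge8$, and put $h=\lfloor n/8\rfloor$. Let $\mathcal K$ be $\mathbb R[x]_{2h}$ modulo the kernel of the form $L(pq)$, and let $N=\dim\mathcal K=\operatorname{rank}M_{2h}(L)$. Define symmetric operators on $\mathcal K$ by
$$\langle p,X_iq\rangle=L(x_ipq),\qquad \langle p,Rq\rangle=L(|x|^2pq).$$
Bessel's inequality and the ball constraint give
$$X_1^2+\dots+X_d^2\preceq R\preceq I. \tag{2.1}$$

Write $z\cdot X=\sum_i z_iX_i$. For $z\in\mathbb R^d$ and a unit vector $q$, put
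$$H(z)=R-2z\cdot X+|z|^2I,\qquad a(q)=(\langle q,X_iq\rangle)_{i=1}^d,\qquad V(q)=\langle q,Rq\rangle-|a(q)|^2 .$$
Then $a(q)\in\mathbb B$ and $V(q)\ge0$ are the mean and the variance of the functional $L_q(p):=L(q^2p)$, and
$$\langle q,H(z)q\rangle=L_q(|x-z|^2)=V(q)+|a(q)-z|^2. \tag{2.2}$$

## 3 Problem definition

Consider the problem
$$f^*=\min\{f(x):\ g_1(x)\ge0,\dots,g_m(x)\ge0\}, \tag{3.1}$$
assumed feasible, and let $S$ be its set of minimizers. The relaxation of order $n$ minimizes $L(f)$ subject to $L(1)=1$ and $L\ge0$ on $\mathcal Q_n$.

Let $\mathbf M(L)$ be the block diagonal matrix of the moment and localizing matrices. We restrict it to the orthogonal complement of the kernel shared by all feasible $L$, and we call its size $\nu$. The restriction changes nothing if the relaxation is strictly feasible.

**Definition 3.1 (Central solution).** For $t>0$, let $L_t$ minimize $tL(f)-\log\det\mathbf M(L)$ over the feasible $L$, and let $G_t=(t\,\mathbf M(L_t))^{-1}$. A *central solution* is an accumulation point $(L,G)$ of $(L_t,G_t)$ as $t\to\infty$. We put $\kappa=\nu-\operatorname{rank}G$.

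This is the idealized output of a path-following solver. Always $\kappa\le\nu=O(n^d)$. Under strict complementarity, which we do not assume, $\kappa=\operatorname{rank}\mathbf M(L)$.

We work with three levels of assumptions.

**Assumption 3.2 (Exactness).** For some $n_0\ge\frac12\max_j\deg g_j$, we have $f-f^*\in\mathcal Q_{n_0}$.

This holds for every constant objective. It therefore covers every system of polynomial inequalities in the ball, including every sublevel set of an arbitrary problem (3.1).

**Assumption 3.3 (Products).** Each $g_ig_j$ is a square times some $g_l$.

This describes the Schmüdgen-type hierarchy. It can always be arranged by listing the products of the constraints among the constraints.

**Assumption 3.4 (Dimensions).** Let $D=\dim S$. Every irreducible component of the real Zariski closure of $S$ has dimension $0$, $D-1$ or $D$.

This holds whenever $d\le3$ or $D\le2$. It also holds when $S$ consists of finitely many points and a set of pure dimension.

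The next notion lets us treat solver outputs and true moments together.

**Definition 3.5 (Visibility).** Let $0<w\le1$. A set $S\subset\mathbb B$ is *$w$-visible* for $L$ if
$$L(q^2)\ge w\min_{|x-y|\le1/n}q(x)^2\qquad\text{for all }y\in S,\ q\in\mathbb R[x]_n .$$

The support of a probability measure is $w$-visible if every ball of radius $1/n$ centered in it has mass at least $w$.

**Problem 3.6.** Let $S$ be the set of minimizers of (3.1), or the support of a measure on $\mathbb B$. From the moment matrix and a visibility constant, compute a finite set $A$ with small Hausdorff distance $d_H(A,S)$, and identify the isolated points of $S$.

**Remark 3.7.** The second task reduces to the first. Suppose that $d_H(A,S)\le\eta$, that the connected components of $S$ are more than $4\eta$ apart, and that each is a point or has diameter above $4\eta$. Link the points of $A$ that are within $2\eta$ of each other. The resulting clusters correspond to the components of $S$, and the isolated points correspond to the clusters of diameter at most $2\eta$.

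## 4 Our results

### 4.1 Summary

**Theorem 4.1 (informal).** *Let $L$ be a central solution of high order $n$.*

- *Under Assumption 3.2, a polynomial-time algorithm covers all minimizers by almost feasible, almost optimal points.*
- *If Assumption 3.3 also holds, the Hausdorff error is $O(\log n/n)$, and the error at isolated minimizers is exponentially small.*
- *If Assumption 3.4 also holds, then in any fixed degree $L$ is integration against a measure whose support is exactly $S$.*

### 4.2 Arriving at an algorithm

Classical extraction diagonalizes one linear combination of the $X_i$. This fails even for the uniform measure on the unit circle. There, every eigenvector of $X_1$ is even or odd in $x_2$, so all extracted points lie on a diameter.

We use instead the set
$$\Sigma_\varepsilon=\{z\in\mathbb R^d:\ \lambda_{\min}H(z)\le\varepsilon^2\},$$
a variant of the quadratic pseudospectrum of [13]. For suitable $\varepsilon$ it contains every visible point. By (2.2), each of its points comes with a reweighting of $L$ concentrated nearby, which rules out spurious points.

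It remains to search $\Sigma_\varepsilon$ without a grid. Suppose for a moment that the $X_i$ commute and $R=\sum X_i^2$. If an unknown joint eigenvalue is observed repeatedly with Gaussian noise, its posterior distribution is a normalized matrix exponential. Our algorithm runs this update on observations that it generates from its own current mean. We show that, even without commutativity, the resulting walk approaches each point of $\Sigma_\varepsilon$ with probability at least $1/(4N^2)$.

### 4.3 The algorithm and its guarantees

**Algorithm 1** (`SupportWalk`)

*Input:* $M_n(L)$, a visibility constant $w$, and a failure probability $\delta\in(0,1)$.

1. Form $X_1,\dots,X_d,R$. Set $A=\emptyset$ and
$$\varepsilon=\frac3h\log\frac{4h}{w}. \tag{4.1}$$
2. Set $K=\lceil\varepsilon^{-2}\log(2N)\rceil$. Perform $\lceil4N^2\log(4N^2K/\delta)\rceil$ independent runs. Each run starts from $\Theta_0=0$ and does the following for $k=0,\dots,K-1$.
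   - Compute $z_k=\big(\operatorname{tr}(X_ie^{\Theta_k})/\operatorname{tr}e^{\Theta_k}\big)_{i=1}^d$.
   - If $\lambda_{\min}H(z_k)\le100\varepsilon^2$, take a corresponding unit eigenvector $q$ and add $a(q)$ to $A$.
   - Draw $\xi_k\sim\mathcal N(z_k/4,\,I_d/4)$ and set $\Theta_{k+1}=\Theta_k+\xi_k\cdot X-R/8$.
3. Return $A$.

Note that $\varepsilon=O(\log(n/w)/n)$ with an absolute constant.

As in [1], we count exact real operations and charge $O(N^3)$ for an eigendecomposition. Scalar exponentials, logarithms and Gaussian samples have unit cost. Step 1 is polynomial in the size of $M_n(L)$. Step 2 costs
$$O\big(N^4(N+d)\,n^2\log^2(2Nn/\delta)\big).$$

**Theorem 4.2 (All minimizers).** *Let Assumption 3.2 hold, and let $L$ be a central solution of order $n\ge\max(8,4n_0)$. Run Algorithm 1 with $w=1/\kappa$, and suppose that $\varepsilon\le1/2$. With probability at least $1-\delta$, the following statements hold.*

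1. *Every global minimizer is within $38\varepsilon$ of $A$. Every $a\in A$ satisfies*
$$|f(a)-f^*|\le100[f]\,\varepsilon^2,\qquad g_j(a)\ge-100[g_j]\,\varepsilon^2\quad(1\le j\le m).$$
2. *If Assumption 3.3 also holds and $n$ is large, then $d_H(A,S)\le C\log n/n$. Moreover, every point of $A$ within $c$ of an isolated minimizer is within $e^{-cn}$ of it. The constants $C,c>0$ and the threshold for $n$ depend only on (3.1).*

*Proof.* By Lemma 6.1, $S$ is $1/\kappa$-visible, so $S\subset\Sigma_\varepsilon$ by Lemma 5.2. Theorem 5.1 gives the covering.

Each output is $a=a(q)$ with $V(q)\le100\varepsilon^2$. By Lemma 6.1, $L_q(f)=f^*$ and $L_q(g_j)\ge0$. Lemma 5.3 now gives part 1.

For part 2, apply Lemma 6.2 to $p=|x-a|^2-\operatorname{dist}(a,S)^2$ and evaluate $L_q$. This gives
$$\operatorname{dist}(a,S)^2\le V(q)+C(\log n/n)^2 .$$
Since $\kappa=O(n^d)$, we have $\varepsilon=O(\log n/n)$, which proves the Hausdorff bound.

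If $a$ is close to an isolated minimizer $y$, this bound and (2.2) place the iterate $z_k$ that produced $a$ within $O(\log n/n)$ of $y$. Lemma 6.3 finishes the proof. ∎

**Theorem 4.3 (Supports of measures).** *Let $\mu$ be a probability measure on $\mathbb B$ with support $S$, and suppose that $\mu(B(y,1/n))\ge w$ for all $y\in S$. Run Algorithm 1 on its moment matrix of order $n\ge 8$, and suppose that $\varepsilon\le1/2$. With probability at least $1-\delta$,*
$$d_H(A,S)\le38\varepsilon .$$
*Let $y$ be an atom at distance at least $\Delta$ from the rest of $S$, where $100\varepsilon\le\Delta\le1$. Then every $a\in A$ with $|a-y|\le\Delta/2$ satisfies $|a-y|\le7w^{-1/2}e^{-h\Delta/2}$.*

*Proof.* The covering follows from Lemma 5.2 and Theorem 5.1. Since $q^2\mu$ is a probability measure on $S$, identity (2.2) places each output $a=a(q)$, and its iterate $z$, within $10\varepsilon$ of $S$.

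If $|a-y|\le\Delta/2$, it follows that $|z-y|\le10\varepsilon\le\Delta/4$. For $x\in S$, the difference $|x-z|^2-|y-z|^2$ then lies between $\frac12|x-y|^2$ and $\frac32|x-y|^2$. As $q$ minimizes $\langle q,H(z)q\rangle$,
$$|a-y|^2\le\langle q,H(y)q\rangle\le3\lambda_{\min}H(y).$$
Testing with the polynomial (5.1) for $r=\Delta$ gives $\lambda_{\min}H(y)\le16e^{-h\Delta}/w$. ∎

**Remark 4.4.** The measures of [1] allow $w=c/n$, for any number of intervals and any position of the atoms.

After rescaling to the ball, the measures of [2, Problem 1] allow $w=cn^{-\alpha}$. Their support is semialgebraic of pure dimension $s$, and their density with respect to $\mathcal H^s$ is bounded below. Let $\varrho(r)$ be the supremum of the radii $\varrho$ such that, for every $y\in S$, some coordinate projection of $S\cap B(y,r)$ to $\mathbb R^s$ contains a ball of radius $\varrho$. This function is semialgebraic, and it is positive by compactness. Hence it is bounded below by a power of $r$ near zero, and so is the mass of balls.

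In both settings, order $O(\eta^{-1}\log(1/\eta))$ therefore gives Hausdorff error $\eta$.

## 5 New results on approximate joint eigenvalues

The results of this section and the next are proved in Appendix A. The first one does not use moments at all.

**Theorem 5.1 (Search).** *Let $X_1,\dots,X_d,R$ be any real symmetric $N\times N$ matrices satisfying (2.1), and let $0<\varepsilon\le1/2$. Step 2 of Algorithm 1 returns a set $A\subset\Sigma_{10\varepsilon}$. With probability at least $1-\delta$, every point of $\Sigma_\varepsilon$ is within $38\varepsilon$ of $A$.*

The walk is a matrix analogue of Eldan's stochastic localization [20], with the update of matrix exponential weights [21]. Its analysis uses the Golden–Thompson inequality as in [22], and the link between relative entropy and cumulative risk as in [23].

To connect $\Sigma_\varepsilon$ with $S$, we use standard needle polynomials (see [12]). For $y\in\mathbb B$ and $0<r\le1$, let
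$$\phi(x)=T_h\big(1+\tfrac12(r^2-|x-y|^2)\big). \tag{5.1}$$
Then $\phi^2\le1$ where $r\le|x-y|\le2$. Also $\phi^2\ge e^{hr}/4$ where $|x-y|\le r/2$, because $1+3r^2/8\ge\cosh(r/2)$.

**Lemma 5.2.** *If $S$ is $w$-visible and the number $\varepsilon$ in (4.1) is at most $1/2$, then $S\subset\Sigma_\varepsilon$.*

**Lemma 5.3.** *If $q\in\mathcal K$ is a unit vector and $\deg p\le n/2$, then $|L_q(p)-p(a(q))|\le[p]\,V(q)$.*

The rate of Theorem 4.3 cannot be improved over its class of measures.

**Proposition 5.4.** *Let $n$ be large and $e^{-n}\le w\le n^{-3}$. There are two probability measures on $[-1,1]$ that satisfy the mass condition of Theorem 4.3 and have the same moments up to degree $2n$, but whose supports are at Hausdorff distance $\log(1/w)/(12n)$.*

## 6 Central solutions and true moments

Throughout this section, Assumption 3.2 holds and $L$ is a central solution of order $n\ge\max(8,4n_0)$. Put
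$$\mathcal T_\ell=\mathcal Q_\ell+(f-f^*)\,\mathbb R[x]_{2\ell-\deg f},\qquad\mathcal T=\bigcup_\ell\mathcal T_\ell .$$
Under Assumption 3.3 we have $\mathcal T_\ell\mathcal T_{\ell'}\subset\mathcal T_{\ell+\ell'}$.

### 6.1 What the solver sees

**Lemma 6.1.**

1. *For all $y\in S$ and $q\in\mathbb R[x]_n$, we have $q(y)^2\le\kappa L(q^2)$.*
2. *If $G'$ is the block Gram matrix of a representation of $f-f^*$ in $\mathcal Q_n$, then $\kappa\le\dim\ker G'$.*
3. *For every unit $q\in\mathcal K$, we have $L_q(f)=f^*$, $L_q(g_j)\ge0$, and $L_q\ge0$ on $\mathcal T_h$.*

Parts 1 and 2 are a quantitative form of the maximal complementarity of central paths [24, 25]. For a constant objective, the identity behind them is Lasserre's generalized Pell equation [26].

**Lemma 6.2.** *Let Assumption 3.3 hold and fix $k$. There is $C$ such that, for all large $\ell$ and all $p\in\mathbb R[x]_k$ that are nonnegative on $S$,*
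$$p+C\|p\|(\log\ell/\ell)^2\in\mathcal T_\ell .$$

For a fixed $p$, this rate is announced in [27, Theorem 2.6]. We need uniformity in $p$ and include a proof, in the spirit of Stengle's use of Chebyshev polynomials [28].

**Lemma 6.3.** *Let Assumption 3.3 hold, and let $y$ be an isolated point of $S$. There is $c>0$ with the following property for large $n$. If $|z-y|\le n^{-2/3}$ and $q$ is a unit eigenvector for $\lambda_{\min}H(z)$, then $|a(q)-y|\le e^{-cn}$.*

### 6.2 The solver returns true moments

**Lemma 6.4.** *Under Assumption 3.3, $\kappa=O(n^D)$, where $D=\dim S$.*

**Theorem 6.5 (True moments).** *Let Assumptions 3.2 and 3.3 hold. Fix a degree $k$ and a finite measure $\lambda$ with support $S$.*

1. *If Assumption 3.4 holds, then for all large $n$ there is $u_n\in\mathbb R[x]_k$ such that*
$$L(p)=\int_S p\,e^{u_n}\,d\lambda\qquad\text{for all }p\in\mathbb R[x]_k .$$
2. *Without Assumption 3.4, the same conclusion holds for $p\mapsto L(\sigma p)$. Here $\sigma$ is the average of $q^2$ over the points $a(q)$ of a maximal $(1/\log n)$-separated subset of a successful output $A$ of Algorithm 1.*

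For $d=1$, take $\lambda$ to be Lebesgue measure on the intervals of $S$ plus a Dirac mass at each isolated point. The representing measure then has the form postulated in [1]: finitely many atoms and a density bounded away from zero.

## 7 Illustrations

The following examples are analytic; we report no numerical experiments.

**A segment in high dimension.** Minimize $\sum_{i<d}(x_i-x_{i+1})^2$ over $\mathbb B$. This is a ball version of the example used in [2] to show that grids need exponentially many points. Apply the proof of Lemma 6.4 to the ideal generated by the $x_i-x_{i+1}$. It gives $\kappa\le2n+1$ for every $d$. Thus the order needed for a given covering radius does not depend on $d$, and the cost of the search is linear in $d$.

**Centrality is needed.** Following [28], take $d=1$, $f=0$, $g_2=(1/4-x^2)^3$ and $g_3=g_1g_2$. Then $1/4-x^2\notin\mathcal Q$, since every term of a representation would vanish to second order at $1/2$. The cone $\mathcal Q_n$ is closed because the feasible set has interior [29]. So at every order some optimal $L$ has $L(1/4-x^2)<0$. It has no representing measure on $S$, even in degree two. By Theorem 6.5, central solutions eventually do have one.

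**Products are needed in Theorem 6.5.** Take $d=2$, $f=0$ and $(g_2,g_3,g_4)=(x_1,x_2,-x_1x_2)$, a standard example from the theory of semiorderings [29]. In a sum $\sum\sigma_jg_j$, the lowest monomials of the terms cannot cancel. Those for $j=0,1$ have even exponents and positive coefficients, and the other three have distinct parity patterns that are not all even. By the theorem of the alternative, the relaxation is strictly feasible. The central solution therefore has $L(x_1^2x_2^2)>0$, although $x_1x_2=0$ on $S$. Part 1 of Theorem 4.2 still applies.

## 8 Conclusion

The central solution of an exact relaxation determines all global minimizers, and they can be extracted in polynomial time without flatness. With true moments, the same algorithm recovers atomic and continuous parts of a support in any dimension.

Two questions remain open. We do not know whether Assumption 3.4 can be removed from part 1 of Theorem 6.5. Our guarantees also concern the limit of the central path in exact arithmetic, and a finite-precision analysis is still needed.

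## Appendix A. Proofs

### A.1 Proof of Theorem 5.1

Put $\tau=1/4$ and $\Lambda=\log(2N)$, so that $\Lambda\le K\varepsilon^2\le2\Lambda$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ for symmetric $B,B'$. Let $\gamma_1,\dots,\gamma_d$ be independent standard Gaussians and let $D_1,\dots,D_d$ be symmetric. Each matrix $\exp(\sqrt\tau\gamma_iD_i-\frac\tau2D_i^2)$ has expectation $I$. Removing these factors one at a time gives
$$\mathbb E\operatorname{tr}\exp\Big(B+\sqrt\tau\,\gamma\cdot D-\frac\tau2\sum_iD_i^2\Big)\le\operatorname{tr}e^B. \tag{A.1}$$

*Step 1: a comparison process.* Fix a unit vector $q$ with $V(q)\le\varepsilon^2$, and put $y=a(q)$. Let $\mathbb P$ be the law of $(\xi_k)_{k<K}$ in one run. Let $\mathbb P_y$ be the law under which the $\xi_k$ are independent with distribution $\mathcal N(\tau y,\tau I_d)$. Under both laws, $\Theta_k$ and $z_k$ are the same functions of $\xi_0,\dots,\xi_{k-1}$. The chain rule for relative entropy gives
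$$\mathcal D:=\mathrm{KL}(\mathbb P_y\,\|\,\mathbb P)=\frac\tau2\sum_{k<K}\mathbb E_y|y-z_k|^2. \tag{A.2}$$

*Step 2: a potential.* Let
$$\Psi_k=\log\operatorname{tr}e^{\Theta_k}-\langle q,\Theta_kq\rangle .$$
Then $\Psi_k\ge0$ and $\Psi_0=\log N$. Condition on the past, and write $z=z_k$, $D_i=X_i-z_iI$ and $\xi_k=\tau y+\sqrt\tau\gamma$. Expanding both sides shows that
$$\Theta_{k+1}=\Theta_k+\tau(y-z)\cdot D+\sqrt\tau\,\gamma\cdot D-\frac\tau2H(z)+\Big(\xi_k\cdot z-\frac\tau2|z|^2\Big)I .$$
By (2.1), $H(z)\succeq\sum D_i^2$. Monotonicity of $\operatorname{tr}\exp$, Jensen's inequality and (A.1) yield
$$\mathbb E_y\log\operatorname{tr}e^{\Theta_{k+1}}\le\log\operatorname{tr}e^{\Theta_k+\tau(y-z)\cdot D}+\tau\,y\cdot z-\frac\tau2|z|^2 .$$

The matrix $(y-z)\cdot D$ has mean zero in the state $e^{\Theta_k}/\operatorname{tr}e^{\Theta_k}$. By (2.1), its spectrum lies in an interval of length $2|y-z|$. Golden–Thompson and Hoeffding's lemma therefore give
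$$\log\operatorname{tr}e^{\Theta_k+\tau(y-z)\cdot D}\le\log\operatorname{tr}e^{\Theta_k}+\frac{\tau^2}2|y-z|^2 .$$
Also $\mathbb E_y\langle q,(\Theta_{k+1}-\Theta_k)q\rangle=\frac\tau2(|y|^2-V(q))$. Combining these relations,
$$\mathbb E_y[\Psi_{k+1}-\Psi_k]\le-\frac{\tau(1-\tau)}2\,\mathbb E_y|y-z_k|^2+\frac\tau2\varepsilon^2 .$$
Sum over $k$ and use (A.2):
$$\mathcal D\le\frac43\Big(\log N+\frac{K\varepsilon^2}8\Big)\le\frac53\Lambda-\log2. \tag{A.3}$$

*Step 3: one run.* Let $E$ be the event that $\min_k|z_k-y|\le9\varepsilon$. By (A.2) and (A.3),
$$\mathbb E_y\min_k|z_k-y|^2\le\frac{8\mathcal D}K\le\frac{40}3\varepsilon^2 .$$
Markov's inequality gives $\mathbb P_y(E)\ge1-40/243\ge5/6$. The data processing inequality gives
$$\mathcal D\ge\mathbb P_y(E)\log\frac1{\mathbb P(E)}-\log2 .$$
Together with (A.3), this shows that $\mathbb P(E)\ge e^{-2\Lambda}=1/(4N^2)$.

*Step 4: all points at once.* Let $Y=\{a(q):V(q)\le\varepsilon^2\}$. Choose a maximal subset $Y'\subset Y$ with pairwise distances above $18\varepsilon$. One run comes within $9\varepsilon$ of at most $K$ points of $Y'$, so Step 3 gives $|Y'|\le4N^2K$. By the union bound, with probability at least $1-\delta$ every $y\in Y'$ is within $9\varepsilon$ of some iterate $z$.

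For such an iterate, (2.2) gives $\lambda_{\min}H(z)\le82\varepsilon^2$, so it produces an output within $10\varepsilon$ of itself. Again by (2.2), every point of $\Sigma_\varepsilon$ is within $\varepsilon$ of $Y$. Its distance to $A$ is therefore at most $(1+18+9+10)\varepsilon=38\varepsilon$.

Finally, every output has $V(q)\le100\varepsilon^2$, so $A\subset\Sigma_{10\varepsilon}$. ∎

### A.2 Proof of Lemma 5.2

Let $y\in S$, and take $\phi$ from (5.1) with $r=2\varepsilon/3$. Since $r/2\ge1/n$, visibility gives $L(\phi^2)\ge we^{hr}/4$.

As a polynomial in $s=|x-y|^2$, the expression $4-\phi^2(s-r^2)$ has degree $2h+1\le n$ and is nonnegative on $[0,4]$. By (F2), $L(s\phi^2)\le r^2L(\phi^2)+4$. Hence
$$\lambda_{\min}H(y)\le r^2+\frac{16e^{-hr}}w=r^2+\frac w{h^2}\le2r^2\le\varepsilon^2 .\qquad∎$$

### A.3 Proof of Lemma 5.3

Put $a=a(q)$ and $v=x-a$. Expand $(a+v)^{\otimes\ell}$, and group the terms by the first and last position of $v$:
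$$x^{\otimes\ell}=a^{\otimes\ell}+(\text{terms linear in }v)+\sum_{1\le i<j\le\ell}a^{\otimes(i-1)}\otimes v\otimes x^{\otimes(j-i-1)}\otimes v\otimes a^{\otimes(\ell-j)} .$$
The functional $L_q$ annihilates the linear terms. By Cauchy–Schwarz and $|a|\le1$, it sends each term of the sum to a tensor of Euclidean norm at most
$$L_q\big(|v|^2|x|^{2(j-i-1)}\big)^{1/2}L_q\big(|v|^2\big)^{1/2}\le V(q).$$
The last inequality uses the ball constraint. Since $p_\ell$ is the pairing of $x^{\otimes\ell}$ with a tensor of norm $\|p_\ell\|$, the claim follows. ∎

### A.4 Proof of Proposition 5.4

Let $r=\log(1/w)/(12n)\le1/12$. Let $\mu_0$ be the uniform probability measure on $S_0=[-1,-r]\cup[r,1]$.

Let $\deg p\le2n$. The even part of $p$ is a polynomial of degree at most $n$ in $x^2$. Chebyshev's extremal property on $[r^2,1]$ gives
$$|p(0)|\le\Big(\frac{1+r}{1-r}\Big)^n\max_{S_0}|p|\le w^{-1/4}\max_{S_0}|p| .$$
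On an interval $J$, the Legendre expansion gives $\max_Jp^2\le(2n+1)^2|J|^{-1}\int_Jp^2$. Hence $\max_{S_0}|p|\le2(2n+1)^2\int|p|\,d\mu_0$.

By Hahn–Banach, there is a function $u$ with $|u|\le2(2n+1)^2w^{-1/4}$ and $p(0)=\int pu\,d\mu_0$ for all such $p$. Since $w\le n^{-3}$, we have $w|u|\le1/2$ for large $n$. Then
$$\mu_1=(1-wu)\mu_0+w\delta_0$$
is a probability measure with support $S_0\cup\{0\}$ and the same moments as $\mu_0$ up to degree $2n$. Both measures satisfy the mass condition. ∎

### A.5 Proof of Lemma 6.1

Differentiate the barrier objective at $L_t$ in the direction $L'-L_t$. For every feasible $L'$ this gives
$$\operatorname{tr}\big(\mathbf M(L_t)^{-1}\mathbf M(L')\big)=\nu+t\big(L'(f)-L_t(f)\big). \tag{A.4}$$
Taking $\mathbf M(L')\succ0$ shows that $G_t$ stays bounded. The $L_t$ are bounded by (F1), so central solutions exist. All limits below are along a sequence with $(L_t,G_t)\to(L,G)$.

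Let $y\in S$ and take $L'=\delta_y$ in (A.4). With Assumption 3.2, this gives $0\le L_t(f)-f^*\le\nu/t$. Hence $L(f)=f^*$, and $\operatorname{tr}(G\,\mathbf M(L'))=L'(f)-f^*$ for all feasible $L'$.

*Part 1.* The last identity with $L'=L_t$ reads $t(L_t(f)-f^*)=\operatorname{tr}(G_t^{-1}G)$. So (A.4) implies
$$\mathbf M(\delta_y)\preceq\big(\nu-\operatorname{tr}(G_t^{-1}G)\big)\,\mathbf M(L_t).$$
For each $\eta>0$ we have $G_t^{-1}\succeq(G_t+\eta I)^{-1}\to(G+\eta I)^{-1}$. Letting $\eta\to0$ gives $\liminf\operatorname{tr}(G_t^{-1}G)\ge\operatorname{rank}G$. Thus $\mathbf M(\delta_y)\preceq\kappa\,\mathbf M(L)$. Both matrices vanish on the shared kernel, so this also holds before the restriction. Its first block is the claim.

*Part 2.* Let $G''$ be the compression of $G'$ to the restricted space. Then $\operatorname{tr}(G_t^{-1}G'')=t(L_t(f)-f^*)\le\nu$. Hence $G''\preceq\nu G_t$, and in the limit $G''\preceq\nu G$. Since $G'\succeq0$, it follows that $\ker G\subset\ker G'$.

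*Part 3.* Write $f-f^*$ as a sum of terms $g_ju^2$ of degree at most $2n_0$. Each has $L(g_ju^2)=0$. Cauchy–Schwarz for the form $(p,p')\mapsto L(g_jpp')$ gives $L(g_ju\cdot up)=0$ whenever $\deg p\le n-n_0$. So $L((f-f^*)p)=0$ for all such $p$. The claims follow because $\deg q^2\le4h$ and $6h\le n-n_0$. ∎

### A.6 Proof of Lemma 6.2

By (F1), choose $c_0>0$ such that $1\pm p\in\mathcal B_k$ whenever $p\in\mathbb R[x]_k$ and $\|p\|\le c_0$. Let $\mathcal C$ be the set of such $p$ that are nonnegative on $S$. It is compact and semialgebraic. By homogeneity, it suffices to treat $p\in\mathcal C$ with an error independent of $p$.

By (F3), there is $\ell_0$ with the following property. For all $p\in\mathcal C$ and $\eta\in(0,1]$, some $\sigma\in\mathcal T_{\ell_0}$ satisfies $\sigma(p+\eta)-1\in\mathcal T_{\ell_0}$. Put
$$b(\eta)=\sup_{p\in\mathcal C}\ \inf\big\{\|\sigma\|:\ \sigma\in\mathcal T_{\ell_0},\ \sigma(p+\eta)-1\in\mathcal T_{\ell_0+k}\big\}.$$
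By (F1), a multiplier that (F3) provides for $(p,\eta/2)$ is admissible for $(p',\eta)$ whenever $p'$ is near $p$. So $b(\eta)$ is finite by compactness. The function $b$ is semialgebraic, and hence $b(\eta)<\eta^{-\alpha}$ for some $\alpha>0$ and all small $\eta$.

Let $\psi(s)=T_i\big((1-\eta-2s)/(1+\eta)\big)$ and $B=e^{2i\sqrt\eta}/4$. Then $\psi^2\le1$ on $[-\eta,1]$, and $\psi^2\ge B$ for $s\le-2\eta$. Therefore, on $[-1,1]$,
$$\psi(s)^2(s+\eta)\le2,\qquad s+2\eta+\psi(s)^2/B\ge0 .$$
Substitute $s=p$ and use (F2). Write $\preceq$ for the order given by $\mathcal T_\ell$, where $\ell$ is a sufficiently large fixed multiple of $i$. The first inequality and (F1) give
$$\psi(p)^2\preceq\sigma\,\psi(p)^2(p+\eta)\preceq2\sigma\preceq C\eta^{-\alpha}.$$
The second then gives $p+2\eta+C\eta^{-\alpha}/B\in\mathcal T_\ell$. Choose $\eta=((\alpha+1)\log i/i)^2$. Then $\eta^{-\alpha}/B\le4i^{-2}$, and the lemma follows. ∎

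### A.7 Proof of Lemma 6.3

Let $s=|x-y|^2$, $i=\lfloor h/4\rfloor$ and $\psi=(1-s/4)^i$. Choose $\varrho\in(0,1)$ such that $y$ is the only point of $S$ with $s\le\varrho$. By (F3),
$$-s^{2e}=\sigma_0+\sigma_1(\varrho-s)$$
for some fixed $\sigma_0,\sigma_1\in\mathcal T$ and $e\ge1$. For large $n$, all certificates below lie in $\mathcal T_h$.

Let $q$ be any unit vector. On $[0,4]$ we have $\psi^2(s-\varrho)\le4(1-\varrho/4)^{2i}$. By (F1), (F2) and Lemma 6.1,
$$L_q(s^{2e}\psi^2)\le L_q\big(\sigma_1\psi^2(s-\varrho)\big)\le C(1-\varrho/4)^{2i}.$$
Now use $s\le\eta+\eta^{1-2e}s^{2e}$ with a suitable exponentially small $\eta$. This gives $L_q(s\psi^2)\le e^{-2c_1n}$ for some $c_1>0$, uniformly in $q$.

Split $x-y=(x-y)\psi+(x-y)(1-\psi)$. Since $(1-\psi)^2\le is$ on $[0,4]$, Cauchy–Schwarz yields
$$|a(q)-y|\le e^{-c_1n}+\sqrt i\,L_q(s). \tag{A.5}$$

By Lemma 6.1, $L(\psi^2)\ge1/\kappa$. So the unit vector $q_0$ proportional to $\psi$ has $L_{q_0}(s)\le\kappa e^{-2c_1n}$. If $q$ minimizes $\langle q,H(z)q\rangle$, comparison with $q_0$ gives
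$$L_q(s)\le L_{q_0}(s)+2|z-y|\big(|a(q)-y|+|a(q_0)-y|\big).$$
Insert (A.5), and note that $2|z-y|\sqrt i\le1/2$ for large $n$. Since $\kappa=O(n^d)$, it follows that $L_q(s)$ is exponentially small. Finally, $|a(q)-y|^2\le L_q(s)$ by (2.2). ∎

### A.8 Proof of Lemma 6.4

Put $F=f-f^*$, and let $I(S)$ be the vanishing ideal of $S$. Define
$$\mathcal I=\{v:\ CF-v^2\in\mathcal Q\text{ for some }C>0\}.$$
This is an ideal, by (F1) and the identity $(v+v')^2+(v-v')^2=2v^2+2v'^2$. It is contained in $I(S)$.

If $u\in I(S)$, then (F3) gives $pF-u^{2e}\in\mathcal Q$ for some polynomial $p$. By (F1) and Assumptions 3.2 and 3.3, $(C-p)F\in\mathcal Q$ for large $C$. Adding the two shows that $u^e\in\mathcal I$. So the radical of $\mathcal I$ is $I(S)$, which has dimension $D$ [18, §2.8]. Consequently $\mathcal I\cap\mathbb R[x]_n$ has codimension $O(n^D)$ in $\mathbb R[x]_n$.

Fix a Gröbner basis of $\mathcal I$ for a graded order. For large $n$, its elements belong to the linear space
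$$\mathcal I_n=\{v\in\mathbb R[x]_n:\ CF-v^2\in\mathcal Q_n\text{ for some }C>0\}.$$
If $v\in\mathcal I_n$ and $\deg v<n$, then $x_iv\in\mathcal I_n$, because $v^2(1-x_i^2)\in\mathcal B_n$. Thus $\mathcal I_n=\mathcal I\cap\mathbb R[x]_n$.

Let $d_j=\lceil\deg g_j/2\rceil$ and $v\in\mathcal I\cap\mathbb R[x]_{n-d_j}$. By (F1), $v^2(C-g_j)\in\mathcal B_n$, so $C'F-g_jv^2\in\mathcal Q_n$ for some $C'>0$. Sum these relations over $j$ and over bases of these spaces, and divide by the total constant. We obtain a representation of $F$ whose $j$-th Gram block has range containing $\mathcal I\cap\mathbb R[x]_{n-d_j}$. Its kernel has dimension $O(n^D)$, and part 2 of Lemma 6.1 applies. ∎

### A.9 Proof of Theorem 6.5

*Step 1: reduction to strict positivity.* Let $u\in I(S)$. By (F3) and Lemma 6.1, $L_q(u^{2e})=0$ for all unit $q$ once $n$ is large. Repeated use of Cauchy–Schwarz gives $L_q(u)=0$. So $L$ and $L(\sigma\,\cdot)$ descend to the space $U$ of restrictions to $S$ of polynomials of degree at most $k$. We identify $U$ with a fixed complement of $I(S)\cap\mathbb R[x]_k$.

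Let $\tilde L$ be either functional. It suffices to prove that $\tilde L(p)>0$ for every nonzero $p\in U$ with $p\ge0$ on $S$. Indeed, the convex function
$$u\mapsto\int e^u\,d\lambda-\tilde L(u)$$
then tends to $+\infty$ along every ray in $U$. If $u$ is positive somewhere on $S$, the integral grows exponentially; otherwise $-\tilde L(u)>0$. The function therefore has a minimizer $u_n$, and its stationarity equation is the required representation.

*Step 2: part 2.* Normalize $\|p\|=1$. Then $\max_Sp\ge c>0$, uniformly in $p$. The separated set has at most $n$ points for large $n$, and it converges to $S$ in Hausdorff distance.

By Lemma 5.3, one of the corresponding values $L_q(p)$ is at least $c/2$. By Lemmas 6.1 and 6.2, each of the others is at least $-C(\log n/n)^2$. Their sum is positive for large $n$.

*Step 3: zero-dimensional components.* We turn to part 1. Let $y_1,\dots,y_r$ be the zero-dimensional components of the Zariski closure of $S$. Choose polynomials $\chi_i$ equal to $1$ at $y_i$ and to $0$ on the rest of $S$. Enlarging $k$ only strengthens the positivity claim, so assume that $\deg\chi_i^2\le k$.

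Lemma 6.1 gives $L(\chi_i^2)>0$. Subtracting $\sum_i p(y_i)\chi_i^2$ from $p$, we see that it is enough to treat polynomials that vanish at all the $y_i$.

Suppose that the claim fails along a sequence of orders $n$. Then there are such polynomials $p_n\in U$, nonnegative on $S$, with $\max_Sp_n=1$ and $L(p_n)\le0$. Pass to a subsequence with $p_n\to p_\infty$.

*Step 4: a lower bound for $L(p_n^2)$.* The polynomial $p_\infty$ is nonzero on some irreducible component $Z$ of dimension $e\ge1$. By Assumption 3.4, $e\ge D-1$.

The set $S\cap Z\cap\{p_\infty>0\}$ is Zariski dense in $Z$, so it has dimension $e$. Hence, for some $c>0$ and after relabeling the coordinates, the projection of $S\cap\{p_\infty>2c\}$ to the first $e$ coordinates contains a nonempty open set $\Omega\subset(-1,1)^e$.

Let $i=\lfloor n/(2d)\rfloor$, and let $\ell_1,\dots,\ell_i$ be the Lagrange polynomials at the zeros of $T_i$. Discrete orthogonality gives
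$$\sum_{j=1}^i\ell_j^2=\frac1i\Big(1+2\sum_{j=1}^{i-1}T_j^2\Big)\le2\quad\text{on }[-1,1].$$
Put $\phi_\alpha=\ell_{\alpha_1}(x_1)\cdots\ell_{\alpha_e}(x_e)$. By (F2) and telescoping, $2^e-\sum_\alpha\phi_\alpha^2\in\mathcal B_{ei}$.

At least $c'n^e$ nodes of the product grid lie in $\Omega$. Above each of them, choose $y_\alpha\in S$ with $p_\infty(y_\alpha)>2c$. Then $\phi_\alpha(y_\alpha)=1$, and $p_n(y_\alpha)\ge c$ for large $n$. Lemmas 6.1 and 6.4 give
$$2^eL(p_n^2)\ge\sum_\alpha L\big((p_n\phi_\alpha)^2\big)\ge\frac{c^2c'n^e}{\kappa}\ge\frac{c''}n .$$

*Step 5: conclusion.* The polynomials $p_n-p_n^2$ are nonnegative on $S$ and have bounded degree and norm. By Lemmas 6.1 and 6.2,
$$L(p_n)\ge L(p_n^2)-C\Big(\frac{\log n}n\Big)^2\ge\frac{c''}{2^dn}-C\Big(\frac{\log n}n\Big)^2>0$$
for large $n$. This contradicts $L(p_n)\le0$. ∎
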